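\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lmm}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\ee}{\mathbb{E}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\ff}{\mathbb{F}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\pa}{\mathtt{pa}}
\newcommand{\nb}{\mathtt{nb}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}

\begin{document}

\title{\bf A Sharp Noise Threshold for Non-parametric Causal Structure Learning on Locally Tree-like Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The DAG-FOCI algorithm of Azadkia, Taeb and B\"uhlmann estimates the parents of a response without restricting functional forms, but its recovery guarantee excludes every undirected cycle through the response. We determine when it is enough to exclude short cycles from the graph. Let each variable have at most $d\ge2$ parents and a strong data processing constant of at most $\theta<1$; in a linear Gaussian model this constant is the $R^2$ of the structural equation. If $\theta d<1$ and the girth exceeds a constant, a simple algorithm recovers the parents of a collider from $O(\log p)$ samples of $p$ variables. It needs only a local signal condition, tolerates hubs and hidden variables, and avoids false causal claims when the signal condition fails. If $\theta d\ge1$, then for every fixed girth every method needs $e^{\Omega(p)}$ samples, even when all variables are observed, degrees are bounded and all edges are strong. Polytrees have no such transition.
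\end{abstract}

\section{Introduction}

Finite-sample guarantees for causal discovery usually rest on a restricted model or on a quantitative form of faithfulness, and the latter can be a demanding assumption~\cite{uhler}. Tree structure offers another route. Azadkia, Taeb and B\"uhlmann~\cite{atb} proposed DAG-FOCI, which estimates the parents of a response $Y$ in a general structural equation model (SEM). Their recovery guarantee requires that $Y$ lie on no cycle of the skeleton. They also assume a separation of predictive powers, called the $\delta$-Markov Gap, and that all variables are observed, and they ask whether these two assumptions can be relaxed.

Large sparse networks often have many cycles but few short ones. One may hope that long cycles are harmless when every mechanism is noisy, since dependence fades along each path. However, the number of paths can grow with their length. This paper finds the exact amount of noise that makes long cycles harmless.

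We measure noise by the strong data processing constant of a mechanism. This is the largest fraction of the information held by the parents, about anything, that reaches the child. Suppose that it is at most $\theta<1$ at every node and that in-degrees are at most $d\ge2$. Our main conclusion, Corollary~\ref{cor:threshold}, is that on graphs of large constant girth the number of samples needed to find the parents of a collider is
\[
O(\log p)\quad\text{if }\theta d<1,\qquad\qquad e^{\Omega(p)}\quad\text{if }\theta d\ge1 .
\]
The lower bound holds for all estimators and includes the critical point.

Below the threshold, we prove that small pieces of the network are close in relative entropy to polytree models with the same mechanisms. A pairwise version of the Markov Gap then follows from the model and need not be assumed. At the threshold, we construct a network that starts from independent sources and eventually locks onto a single random polynomial. Every mechanism stays noisy and every edge stays strong, yet from that moment on the values of the variables no longer depend on how they are wired.

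Section~\ref{sec:alg} describes the algorithm. Section~\ref{sec:theory} states its guarantees and the lower bound. Section~\ref{sec:hidden} treats hidden variables, where the same threshold appears already in linear Gaussian models. Section~\ref{sec:disc} discusses limitations, and the appendix contains the proofs.

\subsection{Related Work}

Polytree recovery goes back to Rebane and Pearl~\cite{rebane}; see~\cite{gaoaragam,gaowang} for recent finite-sample results. Besides~\cite{atb}, the closest work is that of Chatterjee and Vidyasagar~\cite{cv}. They recover non-parametric polytrees from $O(\log p)$ samples when edges are strong and have maximal correlation bounded away from one. Our first stage is their pairwise comparison rule with a margin added. Our second stage uses the classical fact that parents become dependent given their child. The contribution of this paper is the analysis in the presence of cycles, and the matching lower bound.

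For linear models, Sondhi and Shojaie~\cite{sondhi} and Chen, Drton and Shojaie~\cite{chen} exploit the scarcity of short paths, under sufficient conditions that make long paths negligible. Their approach builds on work for undirected models~\cite{anandkumar}. In Ising models, a failure of correlation decay defeats certain simple algorithms~\cite{bento} but does not prevent learning from $O(\log p)$ samples~\cite{bresler}. In our setting the threshold is a barrier for every method.

The product $\theta d$ comes from the theory of noisy circuits. Evans and Schulman~\cite{es} and Polyanskiy and Wu~\cite{pw} bound the flow of information in a network by removing its nodes in reverse order, and~\cite{mmp} studies when information survives in random DAGs. The bounds of~\cite{es,pw} use the contraction constant for the \emph{worst} input distribution, which equals one even for a linear Gaussian equation. We borrow their order of induction. We apply it to a different quantity, which allows us to use the constant for the \emph{actual} distribution of the parents. Our lower bound uses polynomial shares as in Shamir's scheme~\cite{shamir}; such codes were used for information flow on trees in~\cite{mp}. The cancellation in Section~\ref{sec:hidden} is of the type considered in~\cite{robins}.

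\subsection{Notations and Definitions}

Let $D$ be a DAG on $V=[p+1]$, and write $Y$ both for the node $p+1$ and for the variable $X_{p+1}$. The real random variables $X_v$ follow the SEM
\begin{equation}\label{sem}
X_v=f_v(X_{\pa(v)},\varepsilon_v),\qquad v\in V,
\end{equation}
with measurable $f_v$ and independent $\varepsilon_v$. The \textbf{neighbors} $\nb(v)$ are the parents and children of $v$. Distances, cycles and paths refer to the skeleton unless a path is called directed. The \textbf{girth} is the length of a shortest cycle. A \textbf{polytree} is a DAG whose skeleton has no cycle. For sets of nodes, $I(A;B\mid C)$ is the conditional mutual information of the corresponding variables, in nats.

\begin{defn}
The \textbf{contraction constant} $s_v$ is the smallest $s\in[0,1]$ such that
\[
I(U;X_v)\le s\,I(U;X_{\pa(v)})
\]
for every random vector $U$, possibly on an enlarged probability space, with $U\perp X_v\mid X_{\pa(v)}$ and $I(U;X_{\pa(v)})<\infty$. For a source, $s_v=0$.
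\end{defn}

This is the strong data processing constant of~\cite{ag,agkn}. It is unchanged by invertible transformations of the individual variables. In a linear Gaussian SEM it is the $R^2$ of the equation for $X_v$. If any two conditional laws of $X_v$ given its parents are within $\theta$ in total variation, then $s_v\le\theta$~\cite{pw}. This covers any bounded regression function with enough additive Gaussian noise.

As in~\cite{atb}, we measure dependence by the numerator of the coefficient CODEC~\cite{ac}:
\[
Q(v;S)=\int\var\big(\pp(X_v\ge t\mid X_S)\big)\,d\mu_v(t),\qquad Q(v;\emptyset)=0,
\]
where $\mu_v$ is the law of $X_v$. We omit braces around single nodes. The increment $Q(v;S\cup K)-Q(v;S)$ is nonnegative, and it vanishes exactly when $X_v\perp X_K\mid X_S$~\cite{ac}.

\begin{defn}\label{def:strong}
An edge between $u$ and $v$ is \textbf{$\delta$-strong} if $Q(u;v)\ge\delta$ and $Q(v;u)\ge\delta$. A node $v$ is a \textbf{$\delta$-strong collider} if it has at least two parents, all edges into $v$ are $\delta$-strong, and
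\[
Q\big(u;\{v\}\cup(\pa(v)\setminus\{u\})\big)-Q(u;v)\ge\delta\qquad\text{for all }u\in\pa(v).
\]
\end{defn}

The last condition says that each parent depends on the other parents given the child. Some condition of this kind is needed to orient edges even in a polytree.

\section{The algorithm LT-CODEC}\label{sec:alg}

We observe $n$ independent draws from~\eqref{sem} and use the estimator of~\cite{ac},
\[
Q_n(v;S)=\frac1{n^2}\sum_{j=1}^n\Big(\min\{R_j,R_{M(j)}\}-\frac{\bar R_j^{\,2}}{n}\Big),\qquad Q_n(v;\emptyset)=0 .
\]
Here $R_j$ and $\bar R_j$ count the observations of $X_v$ that are at most, and at least, the $j$th one. The index $M(j)$ is that of the nearest neighbor of observation $j$ in the coordinates $S$, with ties broken at random.

For $i\in[p]$ and $K\subseteq[p]\setminus\{i\}$, define
\begin{align*}
\Gamma(i)&=\min_{J\subseteq[p]\setminus\{i\},\ |J|\le1}\ \max\big\{Q(Y;i)-Q(Y;J),\ Q(i;Y)-Q(i;J)\big\},\\
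\Lambda(i,K)&=Q(i;K\cup\{Y\})-Q(i;Y).
\end{align*}
Let $\Gamma_n$ and $\Lambda_n$ be the same expressions with $Q_n$ in place of $Q$. Algorithm~\ref{alg} thresholds them. The letters LT stand for locally tree-like.

\begin{algorithm}[h]
\caption{LT-CODEC}\label{alg}
\begin{algorithmic}[1]
\Require the sample, an in-degree bound $d$, a threshold $\tau>0$
\Ensure estimated neighbors $\widehat\nb(Y)$ and parents $\widehat\pa(Y)$
\State {\bf Stage I}: let $\widehat\nb(Y)=\{i\in[p]:\Gamma_n(i)>\tau\}$.
\State {\bf Stage II}: let $\widehat\pa(Y)$ consist of those $i\in\widehat\nb(Y)$ for which $\Lambda_n(i,K)>\tau$ for some $K\subseteq\widehat\nb(Y)\setminus\{i\}$ with $|K|\le d-1$.
\end{algorithmic}
\end{algorithm}

\subsection{Stage I: Finding the neighbors}

In a polytree, a non-neighbor $i$ is either independent of $Y$ or separated from it by one node. In the second case, that node predicts each of $X_i$ and $Y$ at least as well as they predict each other. Either way $\Gamma(i)\le0$.

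This stage uses only pairs of variables, and each coefficient costs $O(n\log n)$ operations. The comparison with $J=\emptyset$ can be made first. If $M$ variables survive it, the total cost is $O((M+1)\,pn\log n)$.

\subsection{Stage II: Selecting the parents}

In a polytree, a child of $Y$ is independent of the other neighbors given $Y$. A positive value of $\Lambda(i,K)$ therefore shows that the neighbor $i$ is a parent. This stage needs $O(|\widehat\nb(Y)|^d)$ coefficients.

In both stages a claim is made only when a statistic is large. Weak signals can thus cause omissions, but they cannot cause false claims.

\section{Theoretical Guarantees for LT-CODEC}\label{sec:theory}

Fix integers $d\ge2$ and $g\ge6$, and numbers $\theta\in(0,1)$ and $\kappa<\infty$. We use the following assumptions.
\begin{enumerate}[label=(A.\arabic*)]
\item\label{a1} Every node has at most $d$ parents.
\item\label{a2} The girth of $D$ is at least $g$.
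\item\label{a3} Every node satisfies $s_v\le\theta$ and $I(v;\pa(v))\le\kappa$.
\item\label{a4} There are constants $C,\beta\ge0$ and $C_1,C_2>0$ such that for all $v$, all $S\not\ni v$ with $1\le|S|\le d$, all $t,x,x'$ and all $z>0$,
\begin{gather*}
|\pp(X_v\ge t\mid X_S=x)-\pp(X_v\ge t\mid X_S=x')|\le C(1+\|x\|^\beta+\|x'\|^\beta)\|x-x'\|,\\
\pp(\|X_S\|\ge z)\le C_1e^{-C_2z}.
\end{gather*}
\end{enumerate}
Out-degrees are unrestricted, so the Markov boundary of $Y$ may be arbitrarily large. Assumption~\ref{a4} is the regularity condition of~\cite{ac,atb}, and it is used only to estimate $Q$. Throughout, put
\[
r=\Big\lfloor\frac{g-6}4\Big\rfloor,\qquad \eta=\kappa d(g+d)(\theta d)^r .
\]
If $\theta d<1$, then $\eta$ tends to zero exponentially fast in $g$.

For $T\subseteq V$, let $\partial T$ be the set of nodes outside $T$ that have a child in $T$. Let $P_{T\cup\partial T}$ be the true law of $X_{T\cup\partial T}$. Let $P^T$ be the law obtained by drawing the variables in $\partial T$ \emph{independently} from their true marginals and then generating those in $T$ by~\eqref{sem}.

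\begin{thm}\label{thm:tree}
Assume \ref{a1}--\ref{a3}. Let $T$ be the node set of a subtree of the skeleton with diameter at most $2r+2$, or a pair of nodes at distance more than $2r+2$. Then the edges into nodes of $T$ form a polytree, $P^T$ is Markov to it, and
\[
\KL\big(P_{T\cup\partial T}\,\|\,P^T\big)\le\kappa\,|\partial T|\,(\theta d)^r .
\]
\end{thm}

No smoothness, positivity or faithfulness is involved. The next lemma derives from this theorem the separation that the algorithm needs.

\begin{lmm}\label{lem:gap}
Assume \ref{a1}--\ref{a3}.
\begin{enumerate}[label=(\alph*)]
\item If $i\notin\nb(Y)$, then $\Gamma(i)\le\eta/2$.
\item If $i$ and $Y$ are joined by a $\delta$-strong edge, then $\Gamma(i)\ge\frac{(1-\theta)\delta}{2}-\frac{3\eta}{2(1-\theta)}$.
\item If $i$ is a child of $Y$, $K\subseteq\nb(Y)\setminus\{i\}$ and $|K|\le d-1$, then $\Lambda(i,K)\le\eta/2$.
\end{enumerate}
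\end{lmm}

\begin{thm}\label{thm:upper}
Assume \ref{a1}--\ref{a4} and $\eta\le(1-\theta)\tau$, and put $\delta=6\tau/(1-\theta)$. There are $L_1,L_2>0$, depending only on $d$, $\tau$ and the constants in \ref{a4}, such that the following hold together with probability at least $1-L_1p^{d+1}e^{-L_2n}$.
\begin{enumerate}[label=(\alph*)]
\item There are no false claims: $\widehat\nb(Y)\subseteq\nb(Y)$ and $\widehat\pa(Y)\subseteq\pa(Y)$.
\item Every node joined to $Y$ by a $\delta$-strong edge belongs to $\widehat\nb(Y)$.
\item If $Y$ is a $\delta$-strong collider, then $\widehat\pa(Y)=\pa(Y)$.
\end{enumerate}
Without \ref{a4}, statements (a)--(c) hold almost surely for all large $n$.
\end{thm}

When $\theta d<1$, the condition on $\eta$ holds once $g$ exceeds a constant that does not depend on $p$. For fixed $\theta,d,\kappa$, this constant is $O(\log(1/\delta))$ as $\delta\to0$.

The signal condition in (c) does not conceal an assumption about cancellations elsewhere in the graph. Making the parents of $Y$ independent changes each quantity in Definition~\ref{def:strong} for the collider $Y$ by at most $5\sqrt\eta$ (Appendix~\ref{app:upper}). Up to this error, the condition concerns only the mechanism of $Y$ and the marginal laws of its parents.

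\begin{cor}\label{cor:global}
Under the assumptions of Theorem~\ref{thm:upper}, suppose that all edges are $\delta$-strong and that every node with two or more parents is a $\delta$-strong collider. Running LT-CODEC with each node as the response then recovers the Markov equivalence class of $D$, with the same probability bound.
\end{cor}

\subsection{Beyond the threshold}

If $D$ is a polytree, Lemma~\ref{lem:gap} and Theorem~\ref{thm:upper} hold with $\eta$ replaced by zero, for every $d$ and every $\theta<1$. One might therefore suspect that $\theta d<1$ is an artifact of the proof or of the algorithm. The next theorem shows that the condition is necessary.

\begin{thm}\label{thm:lower}
Let $m\ge d\ge2$ be integers. There are $\kappa<\infty$, $\delta>0$ and an integer $q$, depending only on $d$ and $m$, with the following property. For every $g$ there is $c>0$ such that, for all large $p$, there are two SEMs on $p+1$ variables with values in $\{1,\dots,q^2\}$, with graphs $D_1,D_2$ and laws $P_1,P_2$, such that:
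\begin{enumerate}[label=(\alph*)]
\item both satisfy \ref{a1}--\ref{a3} with $\theta=1/d$, and all degrees are at most $6d$;
\item in both, all edges are $\delta$-strong and all non-source nodes are $\delta$-strong colliders;
\item in both, the maximal correlation between $X_v$ and $X_{\pa(v)}$ is at most $m^{-1/2}$ for every $v$;
\item $D_1$ contains the edge $X_p\to Y$ and $D_2$ contains the edge $Y\to X_p$;
\item $\TV(P_1,P_2)\le e^{-cp}$.
\end{enumerate}
\end{thm}

Thus a procedure that falsely declares $X_p$ a parent of $Y$ with probability at most $\alpha$ under $P_2$ finds this parent with probability at most $\alpha+ne^{-cp}$ under $P_1$. Part (c) shows that the choice of noise measure matters. A bound on the maximal correlation suffices for polytrees~\cite{cv}, but no such bound, however small, suffices for graphs of large girth. The laws can also be made strictly positive, so that Markov boundaries are unique (Appendix~\ref{app:lower}).

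We can now state the dichotomy. Consider all SEMs on $p+1$ variables that satisfy \ref{a1}--\ref{a4} with given constants and in which $Y$ is a $\delta$-strong collider. Let $n^*(p)\le\infty$ be the least sample size at which some estimator returns $\pa(Y)$ with probability at least $2/3$ in each of them.

\begin{cor}[Sharp threshold]\label{cor:threshold}
Let $d\ge2$ and $\theta\in(0,1)$.
\begin{enumerate}[label=(\alph*)]
\item If $\theta d<1$, then for all $\kappa$, $\delta$ and constants in \ref{a4}, there is a $g$ for which $n^*(p)=O(\log p)$.
\item If $\theta d\ge1$, then there are $\kappa$, $\delta$ and constants in \ref{a4}, depending only on $d$, such that $n^*(p)\ge e^{\Omega(p)}$ for every $g$.
\end{enumerate}
\end{cor}

\section{Extension to hidden variables}\label{sec:hidden}

Suppose now that $X_1,\dots,X_p,Y$ are the observed part of a larger finite SEM. We impose \ref{a1}--\ref{a3} on the whole model and \ref{a4} on the observed variables. The neighbors of $Y$ must be observed. Any other variable may be hidden, including the other parents of the children of $Y$.

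\begin{thm}\label{thm:hidden}
\begin{enumerate}[label=(\alph*)]
\item Lemma~\ref{lem:gap} and Theorem~\ref{thm:upper} hold unchanged in this setting, whatever the number of hidden variables.
\item Let $\theta d>1$ and $\kappa=-\frac12\log(1-\theta)$. There are $\delta>0$ and a Gaussian law of $(X_1,X_2,Y)$ that, for every $g$, is the observed law of two linear Gaussian SEMs in this setting. In the first, $Y$ is a $\delta$-strong collider with parents $X_1,X_2$. In the second, which has $e^{O(g)}$ nodes, $Y$ is a source with children $X_1,X_2$.
\end{enumerate}
\end{thm}

With hidden variables, the boundary is therefore already attained by linear Gaussian models, at $R^2=1/d$. Above it, even infinitely many samples may fail to distinguish causes from effects, although the girth is logarithmic in the size of the network.

\section{Discussion}\label{sec:disc}

We have shown that excluding short cycles is enough for non-parametric recovery of parents from $O(\log p)$ samples exactly when $\theta d<1$. In that regime the Markov Gap need not be assumed, and most variables may be hidden. These guarantees complement those of~\cite{atb}. We allow cycles through $Y$, but we constrain the girth and the noise throughout the graph, and our algorithm needs a threshold $\tau$.

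Two questions about the lower bound remain open. First, the constant $c$ in Theorem~\ref{thm:lower} is doubly exponentially small in $g$, so the construction allows the girth to grow only like $\log\log p$. We do not know whether the fully observed barrier persists at girth of order $\log p$. Second, the construction uses conditional probabilities that are zero or very small. It does not apply to classes in which these are bounded below, and the sample complexity of such classes above the threshold, with unrestricted out-degree, is not determined here.

\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:tree}}

\begin{proof}
Fix a topological order of $D$.

\emph{Step 1: a potential.} Let $T$ and $A$ be disjoint sets such that all parents of nodes in $T$ lie in $T\cup A$. Let $P^{T,A}$ be the law in which the variables in $A$ are independent with their true marginals and those in $T$ follow~\eqref{sem}. Put
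\[
\Delta(T,A)=\KL\big(P_{T\cup A}\,\|\,P^{T,A}\big).
\]
Apply the chain rule along the topological order. A node of $T$ has the same conditional law given its predecessors under both measures, so it contributes zero. Hence
\begin{equation}\label{chain}
\Delta(T,A)=\sum_{a\in A}I\big(a;\{u\in T\cup A:u\text{ precedes }a\}\big).
\end{equation}
By the Markov property, each term is at most $I(a;\pa(a))\le\kappa$. In particular, $\Delta(T,A)$ is finite.

\emph{Step 2: induction.} Suppose that integers $r_a\ge0$, $a\in A$, satisfy the following condition.
\begin{quote}
$(*)$ Consider all directed paths that end at some $a\in A$ and have length at most $r_a$, including those of length zero. Their starting nodes are distinct and lie outside $T$.
\end{quote}
We claim that
\begin{equation}\label{claim}
\Delta(T,A)\le\kappa\sum_{a\in A}(\theta d)^{r_a}.
\end{equation}
This is trivial if $T\cup A$ is empty. Otherwise we use induction on the position of the last node $v$ of $T\cup A$. Note that $v$ has no child in $T$.

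If $v\in T$, then $\Delta(T,A)=\Delta(T\setminus\{v\},A)$ by~\eqref{chain}, and the claim follows. If $v\in A$, put $A_0=A\setminus\{v\}$ and $S=T\cup A_0$. By~\eqref{chain},
\[
\Delta(T,A)=\Delta(T,A_0)+I(v;S).
\]
When $r_v=0$, the bound $I(v;S)\le\kappa$ completes the step.

When $r_v\ge1$, condition $(*)$ shows that $\pa(v)$ is disjoint from $S$. Put $A_1=A_0\cup\pa(v)$. All parents of nodes in $T$ lie in $S$, so $P^{T,A_1}$ is the product of $P^{T,A_0}$ and the marginals $P_u$, $u\in\pa(v)$. Therefore
\begin{align*}
\Delta(T,A_1)&=\Delta(T,A_0)+I(\pa(v);S)+\KL\Big(P_{\pa(v)}\,\Big\|\,\bigotimes_{u\in\pa(v)}P_u\Big)\\
&\ge\Delta(T,A_0)+I(\pa(v);S).
\end{align*}
All nodes of $S$ precede $v$, so $X_S\perp X_v\mid X_{\pa(v)}$. Assumption~\ref{a3} gives $I(v;S)\le\theta I(\pa(v);S)$. Combining these relations,
\begin{equation}\label{recursion}
\Delta(T,A)\le(1-\theta)\Delta(T,A_0)+\theta\Delta(T,A_1).
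\end{equation}
Assign the integer $r_v-1$ to each parent of $v$. Condition $(*)$ then holds for both $(T,A_0)$ and $(T,A_1)$, since a path ending at a parent of $v$ extends to $v$. Both pairs contain only nodes that precede $v$. By induction, the right side of~\eqref{recursion} is at most
\[
\kappa\sum_{a\in A_0}(\theta d)^{r_a}+\kappa\,\theta\,|\pa(v)|\,(\theta d)^{r_v-1}.
\]
This proves~\eqref{claim}.

\emph{Step 3: use of the girth.} It remains to verify $(*)$ for $A=\partial T$ and $r_a=r$. The union of two distinct paths with the same endpoints contains a cycle, and every cycle has length at least $g\ge4r+6$.

Let $T$ be the node set of a subtree of diameter at most $2r+2$. Suppose that a path in $(*)$ starts in $T$. Extending it by an edge into $T$ gives a directed path between two nodes of $T$ that leaves $T$. Together with the path in the subtree, it yields a cycle of length at most $3r+3$, which is impossible. Since every final segment of a path in $(*)$ is again such a path, all these paths avoid $T$.

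Suppose next that two distinct paths in $(*)$ have the same start. Extend each by an edge into $T$, and continue the first inside the subtree to the end of the second. We obtain two distinct paths with the same endpoints and total length at most $4r+4$, which is again impossible. Thus $(*)$ holds.

An edge within $T$ that is not in the subtree, or a node of $\partial T$ with two children in $T$, would close a cycle of length at most $2r+4$. So the edges into nodes of $T$ form a polytree, and $P^T$ is Markov to it by construction.

Finally, let $T=\{u,w\}$ with $u$ and $w$ at distance more than $2r+2$. The preceding argument applies to $\{u\}$ and to $\{w\}$. The two families of paths lie in the balls of radius $r+1$ around $u$ and $w$, which are disjoint. Hence the same conclusions hold for $T$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:gap}}

\begin{proof}
We first record three tools.

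\emph{Approximate separation.} Suppose that $X_A\perp X_B\mid X_C$ under some law $P'$. By the chain rule, $\KL(P_{A\cup B\cup C}\|P'_{A\cup B\cup C})$ equals $I(A;B\mid C)$ plus nonnegative terms. Apply this with $P'=P^T$, where $T$ is a distant pair, a short path, or a star with at most $d+1$ nodes. In each case $|\partial T|\le d(g+d)$. Theorem~\ref{thm:tree} and d-separation in a polytree give:
\begin{enumerate}[label=(s\arabic*)]
\item\label{s1} If $u$ and $w$ are at distance more than $2r+2$, or a shortest path between them has a collider, then $I(u;w)\le\eta$.
\item\label{s2} If a shortest path between $u$ and $w$ has length at most $2r+2$ and no collider, then $I(u;w\mid x)\le\eta$ for each interior node $x$ of that path.
\item\label{s3} For $i$ and $K$ as in part (c), $I(i;K\mid Y)\le\eta$.
\end{enumerate}
If $D$ is itself a polytree, these statements hold with $r=\infty$ and $\eta=0$, and nodes in different components are independent.

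\emph{From information to $Q$.} Orthogonality of conditional expectations and Pinsker's inequality give
\begin{equation}\label{pinsker}
\begin{split}
Q(v;S\cup K)-Q(v;S)&=\int\ee\big(\pp(X_v\ge t\mid X_{S\cup K})-\pp(X_v\ge t\mid X_S)\big)^2d\mu_v(t)\\
&\le\tfrac12I(v;K\mid S).
\end{split}
\end{equation}
Since $Q(v;K)\le Q(v;S\cup K)$, it follows that
\begin{equation}\label{dpi}
Q(v;K)\le Q(v;S)+\tfrac12I(v;K\mid S).
\end{equation}

\emph{Contraction across an edge.} For adjacent $u,v$ and centered $\phi(X_u)\in L^2$,
\begin{equation}\label{maxcorr}
\|\ee[\phi(X_u)\mid X_v]\|_2\le\sqrt\theta\,\|\phi(X_u)\|_2 .
\end{equation}
This is standard~\cite{ag}, and we recall the argument. Let $u\to v$ and let $\phi$ be bounded. For small $s$, use fresh randomness to draw $U\in\{-1,1\}$ with $\pp(U=1\mid X_u)=(1+s\phi(X_u))/2$. Then
\[
I(U;X_{\pa(v)})=\tfrac{s^2}2\|\phi\|_2^2+O(s^4),\qquad I(U;X_v)=\tfrac{s^2}2\|\ee[\phi\mid X_v]\|_2^2+O(s^4).
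\]
Letting $s\to0$ in \ref{a3} gives~\eqref{maxcorr} for bounded $\phi$, and density gives it in $L^2$. The case $v\to u$ follows by taking adjoints.

\emph{Parts (a) and (c).} Let $i\notin\nb(Y)$. If \ref{s1} applies to $Y$ and $i$, take $J=\emptyset$. Otherwise let $J$ consist of the neighbor of $Y$ on a shortest path to $i$, and use \ref{s2}. In both cases $I(Y;i\mid J)\le\eta$. By~\eqref{dpi}, both differences in the definition of $\Gamma(i)$ are at most $\eta/2$. This proves (a). Part (c) follows from \ref{s3} and~\eqref{pinsker}.

\emph{Part (b).} For $J=\emptyset$ both differences are at least $\delta$. Let $J=\{k\}$. If \ref{s1} applies to $(Y,k)$ or to $(i,k)$, then one of the differences is at least $\delta-\eta/2$, which suffices.

Otherwise, shortest paths $\pi$ from $Y$ to $k$ and $\pi'$ from $i$ to $k$ have length at most $2r+2$ and no colliders. If $Y$ lies on $\pi'$, it is the second node of $\pi'$. If not, the edge from $Y$ to $i$ followed by $\pi'$ must equal $\pi$, since otherwise there would be a cycle of length at most $4r+5$. The claim is symmetric in $Y$ and $i$, so we may assume that $\pi=(Y,i,j,\dots,k)$, where possibly $j=k$.

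By \ref{s2} and~\eqref{dpi}, $Q(Y;k)\le Q(Y;j)+\eta/2$. Define
\[
\phi_t=\pp(Y\ge t\mid X_i)-\pp(Y\ge t),\qquad\psi_t=\pp(Y\ge t\mid X_i,X_j)-\pp(Y\ge t\mid X_i).
\]
Then $\pp(Y\ge t\mid X_j)-\pp(Y\ge t)=\ee[\phi_t\mid X_j]+\ee[\psi_t\mid X_j]$. Take norms in $L^2(\pp\otimes\mu_Y)$. Bound the first term by~\eqref{maxcorr}, and the second by~\eqref{pinsker} and \ref{s2} for the path $(Y,i,j)$. This gives
\[
\sqrt{Q(Y;j)}\le\sqrt{\theta\,Q(Y;i)}+\sqrt{\eta/2}.
\]
Now use $(a+b)^2\le a^2/w+b^2/(1-w)$ with $w=2\theta/(1+\theta)$. We obtain
\[
Q(Y;k)\le\frac{1+\theta}2\,Q(Y;i)+\frac{\eta}{1-\theta}+\frac\eta2 .
\]
Since $Q(Y;i)\ge\delta$, part (b) follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper} and Corollary~\ref{cor:global}}\label{app:upper}

We use two results of Azadkia and Chatterjee~\cite{ac}. First, $Q_n(v;S)\to Q(v;S)$ almost surely, for every distribution. Second, their proof of the convergence rate (Theorem 4.1 there) establishes the following bound, which also underlies their Theorem 6.1. Under \ref{a4}, with $s=|S|\ge1$, there are $K_1,K_2,K_3>0$ depending only on $s,C,\beta,C_1,C_2$ such that for all $t\ge0$,
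\begin{equation}\label{conc}
\pp\Big(|Q_n(v;S)-Q(v;S)|\ge K_1n^{-\min\{1/s,1/2\}}(\log n)^{s+\beta+1}+t\Big)\le K_2e^{-K_3nt^2}.
\end{equation}

\begin{proof}
Let $E$ be the event that $|Q_n(v;S)-Q(v;S)|<\tau/4$ for all $v$ and all $S\not\ni v$ with $|S|\le d$. There are at most $(p+1)^{d+1}$ such pairs. Take $t=\tau/8$ in~\eqref{conc} and apply a union bound. After enlarging $L_1$ to cover bounded $n$, we get $\pp(E^c)\le L_1p^{d+1}e^{-L_2n}$. Without \ref{a4}, $E$ holds almost surely for all large $n$.

On $E$, every $\Gamma_n(i)$ and $\Lambda_n(i,K)$ differs from its population value by less than $\tau/2$. By Lemma~\ref{lem:gap}, a non-neighbor has $\Gamma(i)\le\tau/2$, and a node joined to $Y$ by a $\delta$-strong edge has $\Gamma(i)\ge3\tau-3\tau/2=3\tau/2$. This proves (b) and the first half of (a).

Stage II therefore involves only true neighbors. A child has $\Lambda(i,K)\le\tau/2$ for every $K$ that is tried, so it is not selected. This completes (a). If $Y$ is a $\delta$-strong collider, all its parents survive Stage I. Each parent $i$ is then selected with $K=\pa(Y)\setminus\{i\}$, because $\Lambda(i,K)\ge\delta\ge6\tau$. This proves (c).

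The event $E$ does not depend on which node is the response. On $E$, the runs in Corollary~\ref{cor:global} return the skeleton and the parents of every node with at least two parents, and they return no false parent. This determines the skeleton and the v-structures, and hence the Markov equivalence class~\cite{vp}.
\end{proof}

We also justify the remark after Theorem~\ref{thm:upper}. We have
\[
Q(v;S)=\int\Big[\min_{a}\ee(1_{\{X_v\ge t\}}-a)^2-\min_{\phi}\ee\big(1_{\{X_v\ge t\}}-\phi(X_S)\big)^2\Big]d\mu_v(t),
\]
where $a$ and $\phi$ take values in $[0,1]$. Changing the joint law by $\gamma$ in total variation changes each minimum by at most $\gamma$, and changes $\mu_v$ by at most $\gamma$. So $Q$ changes by at most $3\gamma$. Theorem~\ref{thm:tree} with $T=\{Y\}$ and Pinsker's inequality give $\gamma\le\sqrt{\eta/2}$. A difference of two values of $Q$ thus changes by at most $6\sqrt{\eta/2}\le5\sqrt\eta$.

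\subsection{Proof of Theorem~\ref{thm:lower} and Corollary~\ref{cor:threshold}}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Step 1: the mechanism.} Fix a prime $q\ge m^2$ and distinct elements $z_{ab}\in\ff_q$ for $a,b\in[m]$. For $i\in[d]$, define the row and the column
\[
\mathcal R_i=\{z_{i1},\dots,z_{im}\},\qquad\mathcal C_i=\{z_{1i},\dots,z_{mi}\}.
\]
Each node $v$ will have one of these $2d$ sets as its \emph{type} $\mathsf t(v)$. Call a typed DAG \emph{admissible} if the parents of each non-source row node consist of one node of each column type, and the parents of each non-source column node consist of one node of each row type.

On an admissible DAG, let $X_v=(Z_v,W_v)\in\ff_q^2$, encoded as an integer in $\{1,\dots,q^2\}$ by a fixed bijection. The $Z_v$ are independent, and $Z_v$ is uniform on $\mathsf t(v)$. At a source, $W_v$ is uniform on $\ff_q$ and independent of all other randomness. At any other node, the $d$ parents have disjoint types and hence distinct first coordinates. Let $F_v$ be the unique polynomial of degree less than $d$ with $F_v(Z_u)=W_u$ for all $u\in\pa(v)$, and set
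\[
W_v=F_v(Z_v).
\]

Fix a polynomial $B$ of degree less than $d$. Adding $B(Z_u)$ to $W_u$ at every source $u$ preserves the law of the sources given all the first coordinates. By induction along the graph, it replaces every $F_v$ by $F_v+B$. As $B$ is arbitrary, we conclude that
\begin{equation}\label{uniform}
\text{$F_v$ is uniformly distributed and independent of $(Z_u)_{u\in V}$.}
\end{equation}
In particular, the joint law of a node and its parents depends only on their types, in every admissible DAG.

\emph{Step 2: noise.} Let $U\perp X_v\mid X_{\pa(v)}$. Then $Z_v$ is independent of $(U,X_{\pa(v)})$, so
\[
I(U;X_v)=\frac1m\sum_{z\in\mathsf t(v)}I(U;F_v(z)).
\]
By~\eqref{uniform}, the values of $F_v$ on any set $H$ of $d$ points are independent. Hence
\[
\sum_{z\in H}I(U;F_v(z))\le I\big(U;(F_v(z))_{z\in H}\big)\le I(U;X_{\pa(v)}).
\]
Averaging over the $d$-element subsets $H$ of $\mathsf t(v)$ gives $s_v\le1/d$. Also $I(v;\pa(v))=\log q$, so we take $\kappa=\log q$.

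For any real function $\phi$, we have $\ee[\phi(X_v)\mid X_{\pa(v)}]=m^{-1}\sum_{z\in\mathsf t(v)}\phi(z,F_v(z))$. The summands are pairwise independent because $d\ge2$. The variance of this conditional expectation is therefore
\[
m^{-2}\sum_{z\in\mathsf t(v)}\var\,\phi(z,F_v(z))=m^{-1}\,\ee\,\var(\phi(X_v)\mid Z_v)\le m^{-1}\var\,\phi(X_v).
\]
This proves (c).

\emph{Step 3: signal.} Let $u\to v$. One of the two types is a row and the other a column, so they share a point $z$. The event $Z_u=Z_v=z$ has positive probability and forces $W_u=W_v$, while each of $X_u$ and $X_v$ is uniform on its range. Thus $X_u$ and $X_v$ are dependent.

With positive probability, $Z_v$ differs from the first coordinates of all parents of $v$. On this event, $W_u$ is determined by $Z_u$, $X_v$ and the other $d-1$ parents. Given only $Z_u$ and $X_v$, with $Z_u\ne Z_v$, it is uniform. Thus $X_u$ depends on the other parents given $X_v$.

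All quantities in Definition~\ref{def:strong} are therefore positive. By Step 1 they depend only on the types involved, so their minimum $\delta$ is positive and depends only on $d$ and $m$. This proves (b) for every admissible DAG.

\emph{Step 4: the graphs.} Put $\ell=16d^2(6d)^{g+1}$. Assign to the nodes $1,\dots,p-1$ the types $\mathcal R_1,\dots,\mathcal R_d,\mathcal C_1,\dots,\mathcal C_d$, repeated periodically. Thus $v$ and $v-d$ always have the types $\mathcal R_i$ and $\mathcal C_i$, in some order, for the same $i$. We call $i$ the \emph{index} of $v$.

Let $1,\dots,\ell$ be sources, and add the remaining nodes in order. The node $v$ receives $v-d$ as a parent. Its other $d-1$ parents are chosen one at a time from the window $\{v-\ell,\dots,v-1\}$. Each must have the required type, have current out-degree less than $4d$, and be at distance more than $g$ from the parents already chosen, in the graph on $\{1,\dots,v-1\}$. Under these rules out-degrees never exceed $4d+1$, degrees never exceed $6d$, and every new cycle has length more than $g$.

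A choice is always available. The window contains $\ell/(2d)$ nodes of a given type. At most $\ell$ edges leave these nodes, since such edges end in the window and each node has at most one parent of that type. Hence at least $\ell/(4d)=4d(6d)^{g+1}$ of them have out-degree less than $4d$. A ball of radius $g$ has at most $(6d)^{g+1}$ nodes, so even $2d$ earlier choices cannot exclude them all.

By the same count, the last window $\{p-\ell,\dots,p-1\}$ contains nodes $a_i$ of type $\mathcal R_i$ and $b_i$ of type $\mathcal C_i$, for $i\in[d]$, with out-degrees less than $4d$ and pairwise distances more than $g$. Give the node $p$ the type $\mathcal C_1$ and $Y$ the type $\mathcal R_1$. Complete the graph in two ways:
\begin{align*}
D_1:&\quad\pa(p)=\{a_1,a_2,\dots,a_d\},&\pa(Y)&=\{p,b_2,\dots,b_d\};\\
D_2:&\quad\pa(p)=\{Y,a_2,\dots,a_d\},&\pa(Y)&=\{b_1,b_2,\dots,b_d\}.
\end{align*}
Both graphs are admissible. Any cycle through $p$ or $Y$ contains a path in the common part between two of the chosen nodes, so it has length more than $g$. Together with Step 2, this proves (a) and (d).

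\emph{Step 5: synchronization.} Say that a node $v$ \emph{lies on} a polynomial $B$ of degree less than $d$ if $W_v=B(Z_v)$. If all parents of $v$ lie on $B$, then $F_v=B$, and $v$ lies on $B$ too. Hence, once $\ell$ consecutive nodes of the common part lie on one polynomial, all later nodes lie on it, including $p$ and $Y$ in either graph.

Consider a block of $\ell$ consecutive non-source nodes of the common part. With probability $m^{-\ell}$, every node in the block draws the diagonal point $z_{ii}$, where $i$ is its index. Suppose that this happens. Whenever $v$ and its parent $v-d$ are both in the block, we have $Z_v=Z_{v-d}$, and so
\[
W_v=F_v(Z_{v-d})=W_{v-d}.
\]
All nodes of index $i$ in the block therefore hold one and the same pair $(z_{ii},w_i)$. These $d$ pairs have distinct first coordinates, so the whole block lies on one polynomial $B$ of degree less than $d$.

Couple the two SEMs by using the same noise variables. If the event above occurs in some block, then $W_p=B(Z_p)$ and $W_Y=B(Z_Y)$ in both models, and the two vectors $X_V$ coincide. For $p\ge6\ell$ there are at least $p/(2\ell)$ disjoint blocks, and their events are independent. Therefore
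\[
\TV(P_1,P_2)\le(1-m^{-\ell})^{p/(2\ell)}\le e^{-cp},\qquad c=\frac{m^{-\ell}}{2\ell}.
\]
This proves (e).
\end{proof}

To make the laws strictly positive on $\prod_v(\mathsf t(v)\times\ff_q)$, let each mechanism replace $W_v$ by a fresh uniform element with probability $e^{-p}$. Uniform elements are invariant under shifts, so~\eqref{uniform} still holds. The bounds of Step 2 persist by data processing. Step 3 persists with $\delta/2$ for large $p$, by the continuity of $Q$ shown in Appendix~\ref{app:upper}. The bound in (e) increases by at most $(p+1)e^{-p}$.

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
For (a), put $\tau=(1-\theta)\delta/6$, choose $g$ such that $\eta\le(1-\theta)\tau$, and apply Theorem~\ref{thm:upper}.

For (b), apply Theorem~\ref{thm:lower} with $m=d$. Both models satisfy \ref{a3} for every $\theta\ge1/d$. They also satisfy \ref{a4} with constants depending only on $d$: the variables are bounded integers, and a $[0,1]$-valued function on a set of integer points has a $1$-Lipschitz extension. The parent sets of $Y$ in the two models differ. An estimator that is correct with probability at least $2/3$ in both therefore requires
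\[
\tfrac13\le\TV(P_1^{\otimes n},P_2^{\otimes n})\le ne^{-cp}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hidden}}

\begin{proof}
(a) Theorem~\ref{thm:tree} applies to the whole model. In the proof of Lemma~\ref{lem:gap}(a), the set $J$ is empty or consists of a neighbor of $Y$, so it is observed. The bound in part (b) was proved for every $J$, and the node $j$ used there need not be observed. Part (c) involves only $Y$ and its neighbors. The proof of Theorem~\ref{thm:upper} then uses only estimates for observed variables.

(b) We first check \ref{a3} for a linear Gaussian equation. Write $X_v=M+N$, where $M$ is linear in the parents, $N$ is the noise, $\var\,M=\rho$ and $\var\,N=1-\rho$. If $U\perp X_v\mid X_{\pa(v)}$, the conditional entropy power inequality and convexity give
\[
e^{-2I(U;X_v)}\ge\rho\,e^{-2I(U;M)}+1-\rho\ge e^{-2\rho I(U;M)}.
\]
So $s_v\le\rho$, while $I(v;\pa(v))=-\frac12\log(1-\rho)$. It therefore suffices to keep every $R^2$ at most $\theta$. All variables below are centered with variance one.

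Take a hidden source $H$ and two disjoint complete $d$-ary trees of depth $k$, directed towards their roots $G_1$ and $G_2$. Join $H$ to each leaf by its own directed path of $g$ edges, each with coefficient $\sqrt\theta$. Every non-leaf node of the trees is a positive multiple of the sum of its parents plus noise, scaled so that $R^2=\theta$.

Let $\sqrt{\alpha_j}$ be the correlation with $H$ of a node $j$ steps from the leaves, so that $\alpha_0=\theta^g$. Distinct nodes of that level are independent given $H$, and so have correlation $\alpha_j$. The sum of $d$ of them has variance $d+d(d-1)\alpha_j$ and covariance $d\sqrt{\alpha_j}$ with $H$. Hence
\[
\alpha_{j+1}=\frac{\theta d\,\alpha_j}{1+(d-1)\alpha_j},\qquad\text{that is,}\qquad\frac1{\alpha_{j+1}}=\frac1{\theta d}\Big(\frac1{\alpha_j}+d-1\Big).
\]
Since $\theta d>1$, the sequence $1/\alpha_j$ converges geometrically to $1/\alpha_*$, where $\alpha_*=(\theta d-1)/(d-1)\in(0,1)$. For some $k=O(g)$ we thus have $\alpha:=\mathrm{Corr}(G_1,G_2)=\alpha_k\ge\alpha_*/2$.

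Put $b=\sqrt{\theta\alpha_*}/2$, which does not depend on $g$. In the second model, $Y$ is a source and
\[
X_1=bY+\frac b{\sqrt\alpha}\,G_1+\varepsilon_1,\qquad X_2=bY-\frac b{\sqrt\alpha}\,G_2+\varepsilon_2 .
\]
These two equations have $R^2=b^2(1+1/\alpha)\le4b^2/\alpha_*=\theta$. Deleting $H$ leaves a tree. Every cycle therefore uses two of the paths leaving $H$ and has length at least $2g$. The number of nodes is $e^{O(g)}$. Moreover, $\mathrm{Cov}(X_1,Y)=\mathrm{Cov}(X_2,Y)=b$ and $\mathrm{Cov}(X_1,X_2)=0$.

In the first model, $X_1$ and $X_2$ are independent sources and $Y=b(X_1+X_2)+\varepsilon$, with $R^2=2b^2\le\theta$. The observed covariance matrices agree, and hence so do the observed laws. This nondegenerate Gaussian law satisfies \ref{a4}. Under it, each $X_i$ is correlated with $Y$, and $X_1$ and $X_2$ are correlated given $Y$. So $Y$ is a $\delta$-strong collider in the first model, for some $\delta>0$ that depends only on $b$.
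\end{proof}

\end{document}
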